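# The Critical Ratio for Variational Inequalities with J-Strongly Monotone Mappings in Banach Spaces

Claude

*Autonomous unpublished manuscript*

We determine how strongly $J$-monotone a Lipschitz mapping must be for its mixed variational inequalities to be uniquely solvable. Let $B$ be reflexive, smooth, and strictly convex, and measure the monotonicity constant $k$ and the Lipschitz constant $s$ against $\|Jx-Jy\|$. We give a formula for a number $\gamma(B)\in[0,1]$ such that every problem with $k/s>\gamma(B)$ has exactly one solution, while for each $k/s<\gamma(B)$ some problem has at least two. This number vanishes exactly for Hilbert spaces. It is less than $1$ exactly for spaces that are 2-uniformly smooth and 2-uniformly convex. In spaces $L^2([0,1];X)$ of the latter kind it is also the threshold for existence. When the smoothness and convexity constants of $B$ have ratio $1+\varepsilon$ with $\varepsilon$ small, the threshold for the system of Wang, Tang, and Zhang (without perturbation terms, and with suitable steps) is $\gamma(B)(1+O(\varepsilon))$. This is of order $\varepsilon$, whereas their condition requires order $\sqrt\varepsilon$.

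## 1. Introduction

In what follows, $B$ is a real reflexive, smooth, and strictly convex Banach space of dimension at least two. Its normalized duality mapping is $J:B\to B^*$, and $J^*=J^{-1}$. The set $K\subset B$ is nonempty, closed, and convex, and $f:K\to\mathbb R\cup\{+\infty\}$ is proper, convex, and lower semicontinuous.

Given $A_1,A_2,S_1,S_2:K\to B^*$ and $\rho_1,\rho_2>0$, Wang, Tang, and Zhang [1] seek $(x^*,y^*)\in K\times K$ such that, for all $x\in K$,

$$
\begin{aligned}
\langle \rho_1(A_1+S_1)y^*+Jx^*-Jy^*,\,x-x^*\rangle+f(x)-f(x^*)&\ge0,\\
\langle \rho_2(A_2+S_2)x^*+Jy^*-Jx^*,\,x-y^*\rangle+f(x)-f(y^*)&\ge0.
\end{aligned}\tag{1}
$$

The underlying single problem is to find $x^*\in K$ with

$$
\langle Sx^*,x-x^*\rangle+f(x)-f(x^*)\ge0,\qquad\forall x\in K.\tag{2}
$$

If $A_i=0$, $S_i=S$, and $f=0$, then each solution $x^*$ of (2) gives a solution $(x^*,x^*)$ of (1), whatever the steps $\rho_i$ are.

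Verma [2, 3] treated this case of (1) in Hilbert spaces, where any positive ratio of strong monotonicity constant to Lipschitz constant suffices. Yao et al. [4] passed to Banach spaces using sunny nonexpansive retractions, which leads to a different inequality. The approach of [1] uses the generalized $f$-projection of Wu and Huang [5], an extension of Alber's projection [6]. It assumes that $B$ is 2-uniformly smooth and 2-uniformly convex, and that each $S_i$ is $J$-strongly monotone and Lipschitz:

$$
\langle Sx-Sy,J^*(Jx-Jy)\rangle\ge k_0\|x-y\|^2,\qquad \|Sx-Sy\|\le s_0\|x-y\|.\tag{3}
$$

It also imposes a contraction condition that bounds $k_0/s_0$ from below. No such bound is needed for mappings that are strongly monotone in the ordinary sense; see, for example, [7]. However, (3) concerns the accretivity of $SJ^*$ on $B^*$, and differs both from ordinary monotonicity and from the relative notion in [8]. We know of no earlier result showing whether the bound, or the geometric assumption, is necessary for this class.

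We answer both questions. Let $\Gamma\in[1,\infty]$ be the ratio of the smoothness and convexity constants of $B$, and let $k,s$ be the constants in (3) when $\|x-y\|$ is replaced by $\|Jx-Jy\|$. In the spaces of [1], this replacement leaves the class of mappings unchanged.

* The critical value of $k/s$ for unique solvability of (2) is an explicit number $\gamma(B)$ (Theorem 12). It is zero only for Hilbert spaces, and less than one precisely under the geometric assumption of [1] (Corollary 13).
* In $L^2([0,1];X)$ with $\Gamma<\infty$, existence also fails below the critical value (Theorem 15).
* For (1) with $A_i=0$, the critical value lies between $\gamma(B)$ and $\sqrt\Gamma\,\gamma(B)$ (Corollary 17). For every space with $\Gamma$ close to $1$ it is comparable to $\Gamma-1$. The condition of [1], even with optimal constants, requires a ratio of about $\sqrt{2(\Gamma-1)}$.
* The Mann iteration of [1], with $A_i=0$, suitable steps, and no errors, converges when $k/s\ge50(\Gamma-1)$ (Theorem 19).

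Two ingredients have close precedents. First, spaces with $\Gamma<\infty$ are isomorphic to Hilbert spaces by Kwapień's theorem [9]; see also [10]. Lemma 2 is a version of the familiar Hessian proof of this fact. Second, finiteness of the constant $\Lambda$ below means that $J$ is $\delta$-monotone, a property studied in Euclidean and Hilbert spaces by Kovalev and Maldonado [11] and Kovalev [12]. The qualitative part of Theorem 7 could be deduced from their quasisymmetry results, applied in planes. We need the quantitative form.

## 2. Preliminaries

Let $\mu$ and $L$ be the infimum and supremum of $\langle Jx-Jy,x-y\rangle/\|x-y\|^2$ over $x\ne y$. Then $0\le\mu\le1\le L\le\infty$. Put

$$\Gamma=L/\mu,\qquad\varepsilon=\Gamma-1.$$

The space is 2-uniformly convex if and only if $\mu>0$, and 2-uniformly smooth if and only if $L<\infty$ [13]. Since $J$ is the gradient of $\psi=\frac12\|\cdot\|^2$, integration gives

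$$
\mu\|x-y\|^2\le V(y,x):=\|y\|^2-2\langle Jx,y\rangle+\|x\|^2\le L\|x-y\|^2.\tag{4}
$$

In particular, $\Gamma=1$ is equivalent to the parallelogram law.

For $\varphi\in B^*$, the generalized $f$-projection $\pi_K^f\varphi$ is the unique $z\in K$ such that $\langle Jz-\varphi,v-z\rangle+f(v)-f(z)\ge0$ for all $v\in K$ (see [5] and [1, Theorem 7]). Adding two such inequalities gives

$$
\langle Jx-Jy,x-y\rangle\le\langle\varphi-\varphi',x-y\rangle\quad\text{for }x=\pi_K^f\varphi,\ y=\pi_K^f\varphi'.\tag{5}
$$

**Definition 1.** Let $0<k\le s$. A mapping $S:K\to B^*$ belongs to $\mathcal S(k,s)$ if, for all $x,y\in K$,

$$
\langle Sx-Sy,J^*(Jx-Jy)\rangle\ge k\|Jx-Jy\|^2,\qquad\|Sx-Sy\|\le s\|Jx-Jy\|.
$$

As in [1], the mapping need only be defined on $K$.

**Lemma 2.** *Let $\Gamma<\infty$ and $x,y\in B$. There is a symmetric bounded linear operator $H:B\to B^*$ such that*

$$
H(x-y)=Jx-Jy,\qquad \mu\|z\|^2\le\langle Hz,z\rangle\le L\|z\|^2\quad(z\in B).
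$$

*Proof.* Let $E$ be a finite-dimensional subspace containing $x$ and $y$. The Hessians of a mollification of $\psi|_E$ satisfy the two bounds, and so does their average over $[y,x]$. Shrink the mollifier and pass to a convergent subsequence. This gives a symmetric form $b_E$ on $E$ with the same bounds and with $b_E(x-y,z)=\langle Jx-Jy,z\rangle$ for $z\in E$. By the Cauchy–Schwarz inequality, $|b_E(z,z')|\le L\|z\|\|z'\|$. Now take the pointwise limit along an ultrafilter refining the inclusion order on the subspaces $E$. □

*Remark 3.* Let $\Gamma<\infty$. The operators of Lemma 2 satisfy $\|Hz\|^2\le L\langle Hz,z\rangle$. Hence

$$\mu\|x-y\|\le\|Jx-Jy\|\le L\|x-y\|,$$

and (4) holds in $B^*$ with constants $1/L$ and $1/\mu$.

Any one such operator $H_0$ defines an inner product $(z|z')=\langle H_0z,z'\rangle$ with norm $|\cdot|$, and identifies $B^*$ with $B$. For vectors $z$ and functionals $\varphi$,

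$$
\sqrt\mu\,\|z\|\le|z|\le\sqrt L\,\|z\|,\qquad \sqrt\mu\,|\varphi|\le\|\varphi\|\le\sqrt L\,|\varphi|.
$$

Every operator of Lemma 2 then becomes self-adjoint with spectrum in $[1/\Gamma,\Gamma]$. Therefore

$$
|Jx-Jy-(x-y)|\le\varepsilon\min\{|x-y|,\,|Jx-Jy|\}.\tag{6}
$$

*Remark 4.* Let $\Gamma<\infty$. A mapping satisfying (3) lies in $\mathcal S(k_0/L^2,s_0/\mu)$. Conversely, a member of $\mathcal S(k,s)$ satisfies (3) with $k_0=k\mu^2$ and $s_0=sL$. Either conversion reduces the ratio of the constants by a factor of at most $\Gamma^2$.

Condition (32) of [1] implies

$$K_B^2\,(C^2-2\rho k_0+C_B\rho^2s_0^2)<1.$$

Here $C_B\ge1$, while $C$ and $K_B$ are Lipschitz constants for $J$ and for all the operators $\pi_K^f$, respectively. Clearly $C\ge L$. Also $K_B\ge1/\mu$, because $\pi_B^0=J^*$ and smoothness is dual to strong convexity [14, Section 3.5]. Minimizing over $\rho$ shows that, even with the best constants, the condition forces

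$$
(k_0/s_0)^2>L^2-\mu^2\ge1-\Gamma^{-2}.\tag{7}
$$

**Lemma 5** (see [15]). *If a convex subset $Q$ of a normed space is not totally bounded, there is a Lipschitz mapping $F:Q\to Q$ with $\inf_{\xi\in Q}\|\xi-F\xi\|>0$.*

In [1, Theorems 13 and 14], the mappings $\pi_K^f$ and $J$ are estimated separately, which at best bounds the Lipschitz constant of their composition by $\Gamma$. The exact constant is

$$
\Lambda=\sup_{x\ne y}\frac{\|Jx-Jy\|\,\|x-y\|}{\langle Jx-Jy,x-y\rangle}\in[1,\infty].
$$

**Theorem 6.** *The supremum over $K$ and $f$ of the Lipschitz constant of $J\pi_K^f:B^*\to B^*$ equals $\Lambda$.*

*Proof.* Inequality (5) gives $\|Jx-Jy\|\le\Lambda\|\varphi-\varphi'\|$. Conversely, let $K$ be the line through $x\neq y$, let $f=0$, and put $e=(x-y)/\|x-y\|$. The functionals $\varphi'=Jy$ and $\varphi=Jy+\langle Jx-Jy,e\rangle Je$ project to $y$ and $x$, and $\|\varphi-\varphi'\|=\langle Jx-Jy,e\rangle$. □

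**Theorem 7.** *We have $\Lambda<\infty$ if and only if $\Gamma<\infty$. More precisely,*

$$
\tfrac12\sqrt{\max\{L,1/\mu\}}\le\Lambda\le\tfrac12\big(1+\sqrt\Gamma\big),\qquad \log\Gamma\le4\pi\sqrt{\Lambda(\Lambda-1)}.\tag{8}
$$

*Proof.* Suppose that $\Gamma<\infty$. For $v=x-y\neq0$, take $H$ from Lemma 2 and put $Pz=\langle Hv,z\rangle v/\langle Hv,v\rangle$. The reflection $2P-I$ preserves the form $H$, so $\|2P-I\|\le\sqrt\Gamma$. Since $\|P\|=\|Hv\|\|v\|/\langle Hv,v\rangle$, the upper bound for $\Lambda$ follows.

Now suppose that $\Lambda<\infty$, and let $E$ be a two-dimensional subspace. Choose coordinates in $E$, with rotations $R_\theta$, and put

$$\psi_n(x)=\int\psi(R_\theta x)\,\omega_n(\theta)\,d\theta,$$

where the $\omega_n$ are smooth probability densities whose supports shrink to $0$. These functions are 2-homogeneous and smooth away from the origin. They converge to $\psi|_E$, together with their gradients, uniformly on bounded sets. Since $\|R_\theta^{\pm1}\|\to1$ as $\theta\to0$, the triangle inequality gives numbers $\Lambda_n\to\Lambda$ such that

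$$
\|\nabla\psi_n(x)-\nabla\psi_n(y)\|_{E^*}\|x-y\|\le\Lambda_n\langle\nabla\psi_n(x)-\nabla\psi_n(y),x-y\rangle.
$$

Thus the Hessian $H$ of $\psi_n$ at any $x\ne0$ satisfies

$$
\|Hz\|_{E^*}\|z\|\le\Lambda_n\langle Hz,z\rangle\quad(z\in E),\qquad\langle Hx,x\rangle=2\psi_n(x)>0.\tag{9}
$$

A form of rank one would violate (9) for $z$ close to, but outside, its kernel. So $H$ is positive definite. Use it as the inner product on $E$, with norm $|\cdot|$, and identify $E^*$ with $E$. Then (9) reads $\|z\|_{E^*}\|z\|\le\Lambda_n|z|^2$.

Let $u,\varphi\ne0$ satisfy $\langle\varphi,u\rangle\ge0$, and let $z$ bisect the angle between them, with $|z|=1$. Then

$$
|u||\varphi|+\langle\varphi,u\rangle=2\langle z,u\rangle\langle\varphi,z\rangle\le2\Lambda_n\|u\|\,\|\varphi\|_{E^*}.\tag{10}
$$

Let $d$ be the ratio of the maximum to the minimum of $\|u\|$ on the circle $|u|=1$. By duality and (10),

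$$d=\max_u\frac{|u|}{\|u\|}\cdot\max_\varphi\frac{|\varphi|}{\|\varphi\|_{E^*}}\le2\Lambda_n.$$

Next let $\varphi$ be the gradient of $\|\cdot\|$ at $u$, and let $\beta$ be the angle between them. Now (10) gives $\sec\beta\le2\Lambda_n-1$. The derivative of $\log\|u\|$ along the circle therefore has modulus $\tan\beta\le2\sqrt{\Lambda_n(\Lambda_n-1)}$. By central symmetry, some maximum and minimum points are at most $\pi/2$ apart. Hence $\log d\le\pi\sqrt{\Lambda_n(\Lambda_n-1)}$.

By the identity in (9), every quotient $\langle Hz,z\rangle/\|z\|^2$ is within a factor $d^2$ of $2\psi_n(x)/\|x\|^2$, which tends to $1$ uniformly in $x$. Integrate along segments and let $n\to\infty$. Since $E$ was arbitrary,

$$
\max\{L,1/\mu\}\le\min\big\{4\Lambda^2,\ e^{2\pi\sqrt{\Lambda(\Lambda-1)}}\big\}.
$$

This proves the remaining inequalities in (8). □

Suppose that $\Gamma<\infty$, $p\in B$, and $\|e\|=1$. The curve $t\mapsto J(p+te)$ is Lipschitz with values in a reflexive space. It is therefore differentiable almost everywhere and is the Bochner integral of its derivative $h_{p,e}$ [16, Chapter 5]. This derivative satisfies $\mu\le\langle h_{p,e},e\rangle\le\|h_{p,e}\|\le L$.

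**Definition 8.** For $h\in B^*\setminus\{0\}$ put $\sigma(h,e)=\operatorname{dist}(J^*h,\mathbb Re)/\|h\|$. If $\Gamma<\infty$, define

$$
\gamma=\gamma(B)=\sup_{p\in B,\ \|e\|=1}\ \operatorname*{ess\,sup}_{t\in\mathbb R}\ \sigma\big(h_{p,e}(t),e\big).
$$

If $\Gamma=\infty$, define $\gamma(B)=1$.

We shall use the following observation. If $\langle h,e\rangle>0$, the point $\lambda e$ of $\mathbb Re$ nearest to $J^*h$ satisfies

$$0<\lambda\le(1+\sigma(h,e))\|h\|.\tag{11}$$

Indeed, the convex function $\lambda\mapsto\psi(J^*h-\lambda e)$ has negative derivative at $0$. The upper bound is the triangle inequality.

**Proposition 9.** *If $\Gamma<\infty$, then $\gamma<1$ and*

$$\mu\gamma^2\le1-\Lambda^{-2}\le L\gamma^2,\qquad\gamma\le\Gamma-1.\tag{12}$$

*There is an absolute constant $\gamma_0\in(0,1/100]$ such that $\gamma\le\gamma_0$ implies $\Gamma-1\le10\gamma$.*

*Proof.* For $h=h_{p,e}(t)$, write $u=J^*h/\|h\|$, $c=\langle Ju,e\rangle$, and $\sigma=\sigma(h,e)$. The infimum over $p,e$ of the essential infimum of $c$ equals $1/\Lambda$. One inequality follows by differentiating along lines, and the other by integrating.

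Since $\min_\lambda V(\lambda e,u)=1-c^2$, inequality (4) gives $\mu\sigma^2\le1-c^2\le L\sigma^2$. This proves the first part of (12). By (4) we also have $\|u-\lambda e\|^2\le1-2\lambda c+L\lambda^2$, so $\gamma^2\le1-1/(L\Lambda^2)<1$.

Apply Lemma 2 to the pair $(u,0)$ and use the resulting $H_0$ in Remark 3. This identifies $h$ with $J^*h$. If $H$ is self-adjoint with spectrum in $[1/\Gamma,\Gamma]$ and $\lambda=2/(\Gamma+\Gamma^{-1})$, then

$$|He-\lambda e|\le\frac{\Gamma^2-1}{\Gamma^2+1}|He|.$$

The derivative $h$ is a limit of difference quotients of the form $He$. Hence $\sigma\le\sqrt\Gamma\,(\Gamma^2-1)/(\Gamma^2+1)\le\Gamma-1$.

Finally, let $\lambda e$ be the point of $\mathbb Re$ nearest to $u$. By (11),

$$1=\langle Ju,u-\lambda e\rangle+\lambda c\le\sigma+(1+\sigma)c,$$

so $\Lambda\le(1+\gamma)/(1-\gamma)$. In view of (8), both $\Lambda$ and $\Gamma$ tend to $1$ as $\gamma\to0$, uniformly over all spaces. By (12), $\Lambda(\Lambda-1)\le\frac12\Lambda^3\Gamma\gamma^2$, and so $\log\Gamma\le2\sqrt2\,\pi\Lambda^{3/2}\Gamma^{1/2}\gamma$. The last assertion follows because $2\sqrt2\,\pi<9$. □

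Thus $\Lambda-1$ is comparable to $(\Gamma-1)^2$ when $\Gamma$ is close to $1$. This square is the source of our improvement on (7).

*Example 10.* Given $0<a<1<b$, choose a smooth $2\pi$-periodic function $g$ such that $1+g''$ has range $[a,b]$. In polar coordinates on $\mathbb R^2$ put

$$\|x\|^2=r^2\Big(1+\frac{g(2N\theta)}{2N^2}\Big).$$

In the polar frame, the Hessian of $\psi$ is $\operatorname{diag}(1,1+g''(2N\theta))+O(1/N)$, so this defines a norm for large integers $N$. The largest sine of the angle between $e$ and $\operatorname{diag}(1,\lambda)e$ is $|\lambda-1|/(\lambda+1)$. Hence, as $N\to\infty$,

$$\mu\to a,\qquad L\to b,\qquad\gamma\to\max\Big\{\frac{1-a}{1+a},\frac{b-1}{b+1}\Big\}.$$

Taking $a$ near $1$ and $b$ large shows that both bounds for $\Lambda$ in (8) are asymptotically attained.

## 3. Main Results

We begin with the construction behind the lower bounds. Its difficulty is that $h_{p,e}$ is merely measurable. Nearly extremal values may occur only on a nowhere dense set, whereas Definition 1 concerns all pairs of points.

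**Lemma 11.** *Let $\Gamma<\infty$, $0<k/s<\gamma(B)$, and $\eta>0$. There are a segment $[p,p+ae]$, with $a>0$ and $\|e\|=1$, and a mapping $S\in\mathcal S(k,s)$ on it such that $\phi(t)=\langle S(p+te),e\rangle$ satisfies*

$$\phi(0)=\phi(a)=0,\qquad|\phi(t)|\le\eta a\quad(0\le t\le a).$$

*Proof.* By scaling, assume that $s=1$. Choose $p,e$ such that $\sigma(h_{p,e}(t),e)>k$ on a set of positive measure. A strongly measurable function takes almost all its values in its essential range. So the essential range of $h_{p,e}$ contains some $h_0$ with $\sigma(h_0,e)>k$.

For $h\neq0$ consider the convex set

$$W(h)=\{w\in B^*:\ \|w\|<\|h\|,\ \langle w,J^*h\rangle>k\|h\|^2\}.$$

The relation $w\in W(h)$ is open in $(h,w)$. Fix $\theta\in(k,1)$, so that $\theta h\in W(h)$ for every $h\ne0$. The Hahn–Banach theorem gives $w_0\in W(h_0)$ with $\langle w_0,e\rangle=0$. Put $v=w_0-\theta h_0$. The compact segment $[\theta h_0,w_0]$ lies in $W(h_0)$, so there is $\delta_0>0$ such that

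$$
\theta h+\tau v\in W(h)\quad\text{whenever }\|h-h_0\|\le\delta_0,\ 0\le\tau\le1+\delta_0.\tag{13}
$$

Let $0<\delta<\delta_0$, and write $q(t,t')=\big(J(p+te)-J(p+t'e)\big)/(t-t')$. The sets

$$G_j=\{t:\ \|q(t,t')-h_0\|\le\delta\text{ whenever }0<|t-t'|<1/j\}$$

are closed. Their union contains every $t$ with $\|h_{p,e}(t)-h_0\|<\delta$, so some $G=G_j$ has positive Lebesgue measure. Move $p$ along the line so that $0\in G$ is a density point. Put $g(t)=\operatorname{meas}(G\cap[0,t])$, and choose $a\in(0,1/j)$ with $g(a)\ge(1-\delta)a$. Define

$$
S(p+te)=\theta\big(J(p+te)-Jp\big)+\beta g(t)v,\qquad\beta=\frac{a\langle q(a,0),e\rangle}{g(a)\langle h_0,e\rangle}.
$$

Since $\langle h_0,e\rangle\ge\mu$, we have $\beta=1+O(\delta)$. Take $\delta$ so small that $0<\beta\le1+\delta_0$.

For $0\le t'<t\le a$, the difference quotient of $S$ is $\theta q(t,t')+\tau v$ with $0\le\tau\le\beta$. If $[t',t]$ misses $G$, then $\tau=0$. If it meets $G$, splitting it at a point of $G$ shows that $\|q(t,t')-h_0\|\le\delta$, and (13) applies. In both cases the quotient lies in $W(q(t,t'))$. Hence $S\in\mathcal S(k,1)$.

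Finally, $\phi(0)=0$, and for $t>0$,

$$\phi(t)=\theta\big(t\langle q(t,0),e\rangle-\beta g(t)\langle h_0,e\rangle\big).$$

This vanishes at $t=a$. Since $\|q(t,0)-h_0\|\le\delta$ and $0\le t-g(t)\le\delta a$, we have $|\phi|\le O(\delta)a$, with a constant depending only on $\mu$ and $L$. This is at most $\eta a$ for small $\delta$. □

**Theorem 12.** *Let $0<k\le s$.*

*(i) If $k/s>\gamma(B)$, then (2) has exactly one solution for all $K$, $f$, and $S\in\mathcal S(k,s)$. For all sufficiently small $\rho>0$, the iteration $x_{n+1}=\pi_K^{\rho f}(Jx_n-\rho Sx_n)$ converges to it linearly from every $x_0\in K$.*

*(ii) If $k/s<\gamma(B)$, there are $K$ and $S\in\mathcal S(k,s)$ for which (2), with $f=0$, has at least two solutions.*

*Proof.* (i) Here $\gamma<1$, so $\Gamma<\infty$ and $S$ is $sL$-Lipschitz. Consider a segment $t\mapsto p+te$ in $K$ with $\|e\|=1$. At almost every $t$, the derivatives $h$ of $J$ and $w$ of $S$ along it satisfy

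$$\|w\|\le s\|h\|,\qquad\langle w,J^*h\rangle\ge k\|h\|^2,\qquad\sigma(h,e)\le\gamma.$$

With $\lambda$ as in (11),

$$\lambda\langle w,e\rangle=\langle w,J^*h\rangle-\langle w,J^*h-\lambda e\rangle\ge(k-\gamma s)\|h\|^2.$$

Thus $\langle w,e\rangle\ge m:=\mu(k-\gamma s)/2$. Integration gives $\langle Sx-Sy,x-y\rangle\ge m\|x-y\|^2$.

Problem (2) is unchanged by passing to the Hilbert norm of Remark 3, in which $S$ is still strongly monotone and Lipschitz. The usual proximal contraction argument gives a unique solution $x^*$.

Adding the inequalities that define $x_{n+1}$ and $x^*$, and then using (4), gives the standard estimate

$$
\begin{aligned}
V(x^*,x_{n+1})&\le V(x^*,x_n)-V(x_{n+1},x_n)-2\rho\langle Sx_n-Sx^*,x_{n+1}-x^*\rangle\\
&\le V(x^*,x_n)-\big(2\rho m-\rho^2s^2L^2/\mu\big)\|x_n-x^*\|^2.
\end{aligned}
$$

By (4), the convergence is linear when $\rho<2\mu m/(sL)^2$.

(ii) If $\Gamma<\infty$, both endpoints of the segment in Lemma 11 are solutions.

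If $\Gamma=\infty$, then $\Lambda=\infty$ by Theorem 7. We can therefore choose $x\ne y$ so that, with $h=Jx-Jy$ and $e=(x-y)/\|x-y\|$, the number $c=\langle h,e\rangle/\|h\|$ satisfies $(1-c)/(1+c)>k/s$. The rank-one operator

$$R\varphi=\frac{c}{\|h\|}\langle\varphi,J^*h\rangle Je$$

on $B^*$ has norm $c$. Hence $Sz=(I-R)(Jz-Jy)$ belongs to $\mathcal S(1-c,1+c)$ on all of $B$. Moreover, $Sy=0$ and $\langle Sx,x-y\rangle=0$. Both $x$ and $y$ solve (2) on $K=\{z:\langle Sx,z-y\rangle\ge0\}$, and a positive multiple of $S$ lies in $\mathcal S(k,s)$. □

Together with Proposition 9, this gives two characterizations.

**Corollary 13.** *Call $r\in(0,1)$ sufficient if (2) is uniquely solvable for all $K$, $f$, and $S\in\mathcal S(r,1)$.*

*(i) Every $r\in(0,1)$ is sufficient if and only if $B$ is a Hilbert space.*

*(ii) Some $r\in(0,1)$ is sufficient if and only if $B$ is 2-uniformly smooth and 2-uniformly convex.*

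For instance, no ratio below $1$ is sufficient in the plane with the $\ell_p$ norm, $1<p<\infty$, $p\ne2$.

Next we show that requiring $S$ to be defined on all of $B$ does not change the threshold to first order.

**Theorem 14.** *There is an absolute constant $M$ with the following property. Let $\gamma(B)\le\gamma_0$ and $0<k/s<\gamma-M\gamma^{3/2}$. Then there are $y\in B$ and a bounded linear operator $U$ on $B^*$ such that $Sz=U(Jz-Jy)$ belongs to $\mathcal S(k,s)$ on $B$, and (2), with $f=0$, has at least two solutions on some half-space.*

*Proof.* Recall that $0<\gamma\le\varepsilon\le10\gamma\le1/10$. Approximating a derivative by a difference quotient, choose $x\ne y$ such that $h=Jx-Jy$ and $e=(x-y)/\|x-y\|$ satisfy $|\sigma-\gamma|\le\gamma^2$, where $\sigma=\sigma(h,e)$. By homogeneity, assume that $\|h\|=1$.

Put $u=J^*h$, and use Remark 3 with the operator $H_0$ given by the pair $(u,0)$. Then $h$ is identified with $u$, and $|u|=1$. Choose $w\in B^*$ with $\|w\|=1$, $\langle w,e\rangle=0$, and $\langle w,u\rangle=\sigma$. Write $w=\sigma u+v$, where $v\perp u$ and $|v|\le\sqrt\Gamma$.

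Let $P$ be the orthogonal projection onto $u^\perp$, and define

$$R\varphi=(\varphi|u)v-(\varphi|v)u,\qquad U=\sigma I+R+\sqrt\varepsilon\,P.$$

The operator $R$ is skew-adjoint with Hilbert norm $|v|$. We have $Uh=w$ and

$$\|U\|\le\sqrt\Gamma\,\big(\sigma+\sqrt\Gamma+\sqrt\varepsilon\big)=1+O(\sqrt\varepsilon).$$

Since $J(au)=au$ for all real $a$, inequality (6) gives $|Jz-z|\le\varepsilon|Pz|$ for every $z$. Consequently,

$$
\langle UJz,z\rangle\ge\sigma\|z\|^2-\sqrt\Gamma\,\varepsilon|Pz||z|+\sqrt\varepsilon\,(1-\varepsilon)|Pz|^2\ge\big(\sigma-O(\varepsilon^{3/2})\big)\|z\|^2.
$$

As $J$ is onto, $S$ belongs to some $\mathcal S(k',s')$ with $k'/s'\ge\gamma-O(\gamma^{3/2})$. All implied constants are absolute. Since $Sy=0$ and $Sx=w$, both $x$ and $y$ solve (2) on $\{z:\langle w,z-y\rangle\ge0\}$. It remains to multiply $U$ by $s/s'$. □

Existence cannot fail when $K$ is compact and $f=0$. For noncompact sets it can fail immediately below the same threshold.

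**Theorem 15.** *Let $\Gamma<\infty$ and $0<k/s<\gamma(B)$. In $Y=L^2([0,1];B)$ there are a bounded closed convex set $K$ and a mapping $S\in\mathcal S(k,s)$ such that*

$$\inf_{x\in K}\ \sup_{y\in K}\ \langle Sx,x-y\rangle>0.$$

*In particular, (2) with $f=0$ has no solution. If $B$ itself has the form $L^2([0,1];X)$, then $\gamma(B)$ is the critical ratio for existence in $B$ as well as for uniqueness.*

*Proof.* The duality mappings of $Y$ and $Y^*$ act pointwise, so $Y$ has the same constants $\mu,L$ as $B$. Apply Lemma 5 to $Q=\{\xi\in L^2[0,1]:0\le\xi\le1\}$. This gives $F:Q\to Q$ and $c>0$ with $\|\xi-F\xi\|_2\ge c$ for all $\xi\in Q$. Let $N>0$ be a Lipschitz constant of $I-F$.

Choose $\nu\in(0,s)$ with $(k+\nu)/(s-\nu)<\gamma(B)$, and put $b=\nu\mu/N$. Lemma 11, with $\eta=bc/2$, provides $p,e,a$ and $S_0\in\mathcal S(k+\nu,s-\nu)$. Define $K=\{p+a\xi e:\xi\in Q\}$ and

$$S(p+a\xi e)=S_0(p+a\xi e)+ab\,(\xi-F\xi)\,Je,$$

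where $S_0$ acts pointwise. By integration, the first term belongs to $\mathcal S(k+\nu,s-\nu)$. The increments of the second are at most $bN\|x-x'\|\le\nu\|Jx-Jx'\|$. Thus $S\in\mathcal S(k,s)$.

For $x=p+a\xi e$ take $y=p+a(F\xi)e\in K$. Then

$$
\langle Sx,x-y\rangle\ge a^2b\|\xi-F\xi\|_2^2-a^2\eta\|\xi-F\xi\|_2\ge\tfrac12a^2bc^2.
$$

If $B=L^2([0,1];X)$, then $Y$ is linearly isometric to $B$, and the last assertion follows from Theorem 12(i). □

We now turn to the system (1). Put $T_i=\pi_K^f\big(J-\rho_i(A_i+S_i)\big)$. By the definition of $\pi_K^f$, a pair solves (1) exactly when $x^*=T_1T_2x^*$ and $y^*=T_2x^*$, as observed in [1].

**Theorem 16.** *Let $\Gamma<\infty$. For $i=1,2$, suppose that $S_i\in\mathcal S(k_i,s_i)$ and $\|A_ix-A_iy\|\le l_i\|Jx-Jy\|$ on $K$. Put*

$$
\Theta_i=\min\Big\{1-2\rho_ik_i+\frac{\rho_i^2s_i^2}{\mu},\ L\big(1-2\rho_ik_i+\rho_i^2s_i^2\big)\Big\}^{1/2}+\rho_il_i.
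$$

*If $\Lambda^2\Theta_1\Theta_2<1$, then (1) has exactly one solution $(x^*,y^*)$, and the iterates of $T_1T_2$ converge linearly to $x^*$.*

*Proof.* Put $h=Jx-Jy$ and $w=\rho_i(S_ix-S_iy)$. Apply (4) in $B^*$ to the pairs $(h-w,h)$ and $(w,h)$. This gives

$$
\begin{aligned}
\|h-w\|^2&\le\|h\|^2-2\langle w,J^*h\rangle+\mu^{-1}\|w\|^2,\\
\|h-w\|^2&\le L\big(\|h\|^2-2\langle w,J^*h\rangle+\|w\|^2\big).
\end{aligned}
$$

By Theorem 6, $\|JT_ix-JT_iy\|\le\Lambda\Theta_i\|Jx-Jy\|$. The metric $\|Jx-Jy\|$ on $K$ is bi-Lipschitz equivalent to the norm metric, so Banach's fixed point theorem applies to $T_1T_2$. □

**Corollary 17.** *Let $\Gamma<\infty$ and $A_1=A_2=0$.*

*(i) If $k/s>\sqrt\Gamma\,\gamma$, then (1) with $\rho_1=\rho_2=\mu k/s^2$ is uniquely solvable for all $K$, $f$, and $S_1,S_2\in\mathcal S(k,s)$. The same holds with $\rho_1=\rho_2=k/s^2$ if $(k/s)^2>1-1/(L\Lambda^2)$.*

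*(ii) If $k/s<\gamma$, there are $K$ and $S_1=S_2\in\mathcal S(k,s)$ for which (1), with $f=0$, has at least two solutions for every choice of steps.*

*(iii) For mappings satisfying (3), suitable steps guarantee unique solvability if $k_0/s_0>\Gamma^{5/2}\gamma$, and no steps do so if $k_0/s_0<\Gamma^{-2}\gamma$.*

*Proof.* In the first case of (i), inequality (12) gives

$$\Theta_1\Theta_2\le1-\mu k^2/s^2<1-L\gamma^2\le\Lambda^{-2}.$$

In the second case, $\Theta_1\Theta_2\le L(1-k^2/s^2)<\Lambda^{-2}$. Part (ii) follows from Theorem 12(ii) and the observation after (2). Part (iii) follows from Remark 4. □

So, in either normalization, the threshold for the system is $\gamma(B)(1+O(\varepsilon))$ as $\varepsilon\to0$, and $\varepsilon/10\le\gamma(B)\le\varepsilon$ for small $\varepsilon$. By comparison, (7) requires about $\sqrt{2\varepsilon}$. We finish by obtaining the same improvement in order for the Mann iteration.

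**Algorithm 18** (see [1, Algorithm 19], without errors). Given $x_0\in K$ and $\alpha_n\in[0,1]$ with $\sum_n\alpha_n=\infty$, set

$$y_n=T_2x_n,\qquad x_{n+1}=(1-\alpha_n)x_n+\alpha_nT_1y_n.$$

**Theorem 19.** *Let $A_1=A_2=0$, $S_1,S_2\in\mathcal S(k,s)$, and $\rho_1=\rho_2=k/s^2$. If $k/s\ge50(\Gamma-1)$, then (1) has exactly one solution, and $(x_n,y_n)$ converges to it strongly.*

*Proof.* Put $r=k/s$, so that $\varepsilon\le r/50$ and $\Gamma\le1.02$. Use a Hilbert structure from Remark 3. For $x,x'\in K$ write

$$a=Jx-Jx',\quad w=S_ix-S_ix',\quad a'=a-\rho_iw,\quad b=JT_ix-JT_ix'.$$

Then $|w|\le\sqrt\Gamma\,s|a|$ and $(w|J^*a)\ge k|a|^2/\Gamma$. Also $|J^*a-a|\le\varepsilon|a|$ by (6). Hence $|a-a'|^2\le1.02\,r^2|a|^2$ and

$$
|a'|^2\le\big(1-2r^2/\Gamma+2\varepsilon r\sqrt\Gamma+\Gamma r^2\big)|a|^2\le(1-0.9r^2)|a|^2.
$$

By (5) and (6), $(a'-b|b)\ge-\varepsilon|a'-b||b|$. Therefore

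$$|a'|^2\ge(1-2\varepsilon^2)|b|^2+\tfrac12|a'-b|^2.$$

These estimates give first $|b|\le|a|$, and then

$$
|b|^2\le(1-0.89r^2)|a|^2-\tfrac12|a'-b|^2\le\big(1-\tfrac13r^2\big)|a|^2-\tfrac14|a-b|^2.\tag{14}
$$

In particular, $T_1T_2$ is a contraction for the metric $|Jx-Jx'|$. So (1) has exactly one solution $(x^*,y^*)$.

Put $a_n=Jx_n-Jx^*$ and $c_n=JT_1T_2x_n-Jx^*$. Two applications of (14) give

$$|c_n|^2\le\big(1-\tfrac13r^2\big)|a_n|^2-\tfrac18|c_n-a_n|^2.$$

Apply (6) to the pairs $(x_{n+1},x_n)$ and $(T_1T_2x_n,x_n)$. It shows that $a_{n+1}$ differs from $(1-\alpha_n)a_n+\alpha_nc_n$ by at most $2.02\,\varepsilon\alpha_n|c_n-a_n|$. Since $|c_n|\le|a_n|$, we obtain

$$
\begin{aligned}
|a_{n+1}|^2&\le(1-\alpha_n)|a_n|^2+\alpha_n|c_n|^2+5\varepsilon\alpha_n|a_n||c_n-a_n|\\
&\le\big(1-\alpha_n(\tfrac13r^2-50\varepsilon^2)\big)|a_n|^2\le\big(1-\tfrac14\alpha_nr^2\big)|a_n|^2.
\end{aligned}
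$$

As $\sum_n\alpha_n=\infty$, it follows that $x_n\to x^*$. Continuity of $T_2$ gives $y_n\to y^*$. □

*Remark 20.* For small $\Gamma-1$, the order of the condition in Theorem 19 is optimal in every space, by Corollary 17(ii) and Proposition 9. We have not optimized the constant $50$. We also leave undecided the borderline case $k/s=\gamma(B)$ of Theorem 12, and whether the factor $\sqrt\Gamma$ in Corollary 17(i) can be removed.
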